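# ONE MODEL, AT WHAT PRICE? THE MINIMAX COST OF VALUE ENVELOPES IN DISCOUNTED ZERO-SUM LOW-RANK MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value envelope certifies an equilibrium through two games on one learned model, with a bonus added in one game and subtracted in the other. We ask how much interaction this format requires when the model, bonus, and exploration rule may all be chosen freely. For rank $d$, a finite model class $\mathcal M$, action counts $A,B$, and horizon $H=(1-\gamma)^{-1}$, the minimax number of transitions needed for an envelope of width $\epsilon$ is

$$\widetilde\Theta\left(\frac{dH^2\log|\mathcal M|}{\epsilon^2}\,\min\Big\{AB,\ \frac{(A+B)H}{\epsilon^2}\Big\}\right),$$

under mild conditions on the parameters. An envelope learner can therefore avoid the joint-action count, but only by paying $\epsilon^{-4}$. The lower bound holds on a class whose models share a known exact equilibrium: any narrow envelope must nearly identify the model anyway. The extra cost comes from the linearity of the bonus in the mixed action. An explicit convex bonus replaces the minimum above by $A+B$.

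## 1 INTRODUCTION

A certificate of a prescribed form can require data that the certified statement does not. Anonymous (2027) certifies Nash pairs in low-rank Markov games with a *value envelope*: a kernel $\widetilde P$, a bonus $b$, and a residual $\zeta$ that bracket the true value of every stationary joint policy. The certificate is the difference between the values of the games with payoffs $r+b$ and $r-b$, plus $2\zeta$. That work finds the best policy pair for a fixed envelope, and observes that its envelopes remain wide long after a likelihood set has certified an equilibrium.

We optimize over the envelope itself. How many transitions does the best possible learner need to produce a narrow one?

Write $L=\log|\mathcal M|$. Up to logarithms, and in units of $dH^2L/\epsilon^2$ transitions, our results compare as follows:

$$\underbrace{A+B}_{\text{suffices with a convex bonus}}\ \lesssim\ \underbrace{W_\epsilon:=\min\{AB,\ (A+B)H/\epsilon^2\}}_{\text{necessary and sufficient for an envelope}}\ \le\ \underbrace{d\,AB(AB+d^2)H^3}_{\text{Anonymous (2027)}} .$$

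Our contributions are:

- **A lower bound for every envelope.** The bound allows arbitrary kernels, arbitrarily large bonuses, and adaptive exploration. It holds even when an exact equilibrium is known before sampling (Theorem 8).
- **A matching learner.** We learn an equilibrium, thin it to $\widetilde O(H/\epsilon^2)$ actions per state, and fit a model on the remaining rows and columns (Theorem 7). This support size is also optimal up to logarithms.
- **The source of the cost.** One model and policy-uniform validity are compatible with $A+B$ scaling at rate $\epsilon^{-2}$, provided the bonus may be convex in the mixed action (Theorem 9).

**Closest related work.** Zhang & Sandholm (2020; 2021) certify equilibria with upper and lower games. They also turn sparse equilibria (Althöfer, 1994; Lipton & Young, 1994) into small certificates, and our learner uses that idea. Their lower bounds concern certificate size, search time, and a two-armed bandit.

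Huang & Cheng (2026) settle episodic low-rank MDPs, at a rate corresponding to $dAH^2L/\epsilon^2$ transitions in our units. For $B=1$, our upper bound is the discounted counterpart of theirs. The wait-or-stop device in our hard family also appears in their lower bound. That bound measures the difficulty of finding a good policy, whereas our family has a known equilibrium.

Ni et al. (2023) learn low-rank games with bonus certificates at a cost quadratic in $AB$. In tabular games, $A+B$ scaling suffices to find an equilibrium (Bai et al., 2020), while reward-agnostic learning requires $AB$ (Zhang et al., 2020). Our reward is fixed and known. Cui & Du (2022) introduced bonuses that depend on mixed strategies to reduce joint-action dependence in offline tabular games. Our lower bound shows that, in the present setting, no additive bonus can match such a bonus.

## 2 Problem and Learning Protocol

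We use the setting of Anonymous (2027). The state space is finite. A joint action $z=(a,j)$ consists of one of $A$ maximizing rows and one of $B$ minimizing columns. The reward $r\in[0,1/H]$, discount $\gamma$, and initial law $d_0$ are known. The true kernel $P^\star$ belongs to a known finite class $\mathcal M$ with $|\mathcal M|\ge2$. Every member factors as $P(s'\mid s,z)=\langle\mu(s'),\phi(s,z)\rangle$ in $\mathbb R^d$, with $\|\phi\|_2\le1$ and $\|\sum_s\mu(s)f(s)\|_2\le\sqrt d$ for $0\le f\le1$. The learner controls both players, may reset at any time, and pays for each transition.

All policies are stationary. For a joint policy $\kappa$, let $v^\kappa_{P,c}$ be the expected discounted sum of a payoff $c$, and let $d^\kappa_P$ be the normalized discounted state occupancy. We write $\mathrm{val}(P,c)$ for the game value from $d_0$, and

$$\mathrm{Gap}_P(\pi,\nu)=\max_{\pi'}v^{\pi',\nu}_{P,r}-\min_{\nu'}v^{\pi,\nu'}_{P,r}.$$

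**Definition 1** (Envelope; Anonymous, 2027)**.** *An envelope is a triple $(\widetilde P,b,\zeta)$ consisting of any kernel, a function $b(s,z)\ge0$, and a number $\zeta\ge0$. It is* valid *for $P$ if*

$$v^\kappa_{\widetilde P,r-b}-\zeta\ \le\ v^\kappa_{P,r}\ \le\ v^\kappa_{\widetilde P,r+b}+\zeta\qquad\text{for every }\kappa. \tag{1}$$

*Its* width *is $\mathrm{val}(\widetilde P,r+b)-\mathrm{val}(\widetilde P,r-b)+2\zeta$. It* certifies *$P$ if it is valid for $P$ and has width at most $\epsilon$.*

If an envelope certifies $P$, the lower game's maximizer and the upper game's minimizer form an $\epsilon$-Nash pair of $P$. Condition (1) imposes no pointwise accuracy on $\widetilde P$.

Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The *roll-in law* $\mathsf R^\kappa_P$ is the law of $(s_0,z_0,\dots,s_T,z_T)$. Then $v^\kappa_{P,r}$ is the mean of $Hr(s_T,z_T)\in[0,1]$. The notation $\widetilde O$ hides logarithms of $d,A,B,H,1/\epsilon,1/\delta$.

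## 3 What a Narrow Envelope Must Know

An envelope vouches for many policies beyond the deviations from one pair. We first describe these policies, then construct a class in which vouching for them reveals the model.

### 3.1 The lower game vouches for a half-space

Fix an envelope. Let $\underline V$ be the value function of the game $(\widetilde P,r-b)$, and let $\pi$ be a maximizing policy that is optimal at every state (Shapley, 1953). Put

$$q(s,z)=r(s,z)-b(s,z)+\gamma\widetilde P\,\underline V(s,z)-\underline V(s).$$

Call a mixed joint action *safe* at $s$ if it gives $q(s,\cdot)$ a nonnegative mean.

**Lemma 2** (Safe actions)**.** *For every state $s$ and column $j$:*

*(a) Playing $\pi(\cdot\mid s)$ against $j$ is safe.*

*(b) There are a row $a^*$ and a set of* exposed *rows, of $\pi(\cdot\mid s)$-mass at least $1/3$, such that playing $\frac23e_a+\frac13e_{a^*}$ against $j$ is safe for every exposed $a$.*

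*Moreover, if the envelope certifies $P$, every policy $\kappa$ that is safe at all states has $v^\kappa_{P,r}\ge\mathrm{val}(P,r)-\epsilon$.*

*Proof.* Part (a) is the Shapley equation. For (b), let $a^*$ maximize $q(s,\cdot,j)$, with maximum $q^*\ge0$. Call $a$ exposed if $q(s,a,j)\ge-q^*/2$. If the other rows had mass at least $2/3$, the mean in (a) would be negative.

For an everywhere safe $\kappa$, iterating its Bellman inequality gives $v^\kappa_{\widetilde P,r-b}\ge\mathrm{val}(\widetilde P,r-b)$. Hence

$$v^\kappa_{P,r}\ge\mathrm{val}(\widetilde P,r-b)-\zeta\ge\mathrm{val}(\widetilde P,r+b)+\zeta-\epsilon\ge\mathrm{val}(P,r)-\epsilon.\qquad\square$$

### 3.2 A family with a common equilibrium

Assume $8\le A\le B$, $d\ge8$, $H\ge\log_2d$, and $\alpha:=1600\epsilon\le1/16$. Let $M$ be a positive integer.

**Rows.** Let $n\ge2$ be the largest power of two that is at most $\min\{A/4,(8\alpha)^{-2}\}$. Set $g=\min\{\lfloor H\rfloor,\lfloor A/(4n)\rfloor\}$ and $k=gn$. Then

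$$c\min\{A,H/\epsilon^2\}\le k\le A/4 \tag{2}$$

for a universal $c>0$. Give each row a *type* in $[g]\times\mathbb F_2^{\log_2n}$, using every type. Transitions will depend on a row only through its type. Two types are *partners* if they differ only in the first bit of their vectors.

**Columns.** There is one *wait* column. There is one *test* column for each set

$$U=\{i\}\times\{y:\langle u,y\rangle=\theta\},\qquad i\in[g],\quad u\ne0,\quad\theta\in\mathbb F_2.$$

Each such set contains a fraction $1/(2g)$ of the types, and there are at most $2k-2$ of them. The remaining columns, at least $B/2$ in number, are *stop* columns. Let $\mathcal Y$ be the set of (type, stop column) pairs, and let $Y=|\mathcal Y|\ge kB/2$. For $z\in\mathcal Y$, let $z'$ replace the type in $z$ by its partner.

**States.** Let $d'$ be the largest power of two with $2d'+2\le d$, so that $d'\ge d/8$. The initial state moves to the root of a binary tree with probability $1/H$ and otherwise stays put. In the tree, the minimizer chooses the child. The $d'$ leaves are *rooms*.

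Every transition into room $\ell$ produces a state $(\ell,x)$ with a fresh *context* $x=(x_1,\dots,x_M)$. The coordinates are independent. Each equals any given $z\in\mathcal Y$ with probability $p=1/(HY)$, and is blank otherwise.

Two absorbing states, *win* and *lose*, have rewards $1/H$ and $0$. All other rewards are $1/(2H)$.

**Models.** Under the null model $P_0$, the columns act in a room as follows.

| Column | To win | To lose | Re-enter the room |
|---|---|---|---|
| wait | $0$ | $0$ | $1$ |
| test $U$ | $1/(4g)$ | $\frac12\mathbf 1\{\text{type}\in U\}$ | remainder |
| stop | $1/2$ | $1/2$ | $0$ |

For $\ell\in[d']$ and $m\in[M]$, the model $P_{\ell,m}$ changes only the stops in room $\ell$. Their winning probability becomes

$$\tfrac12+\alpha\,\xi_m(x,z),\qquad\xi_m(x,z):=\mathbf 1\{x_m=z'\}-\mathbf 1\{x_m=z\}.$$

Every next-state law is a mixture of $2d'+2$ fixed distributions. Taking these as $\mu$ and the mixture weights as $\phi$ verifies the rank and normalization conditions.

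Playing a uniform type guarantees $1/2$ to the maximizer in every model. Always waiting guarantees $1/2$ to the minimizer. This pair is therefore an exact equilibrium of all $d'M+1$ models.

Suppose a policy steers to one room. Let $w\le l$ be its per-step winning and losing probabilities there, averaged over contexts and actions. The expected discount on entering the room is $\omega=\frac{\gamma}{1+\gamma}\gamma^{\log_2d'}\ge\frac1{12}$. The policy's value is therefore

$$\frac12-\frac{\omega\gamma}{2}\cdot\frac{l-w}{1/H+\gamma(w+l)}\ \le\ \frac12-\frac1{48}\cdot\frac{l-w}{1/H+w+l}. \tag{3}$$

### 3.3 One envelope certifies few models

**Proposition 3** (An envelope is a short list)**.** *For every envelope and every room $\ell$, fewer than $400HY$ of the models $P_{\ell,m}$ are certified, however large $M$ is.*

*Proof.* Suppose the set $\mathcal L$ of certified indices has size at least $400HY$. Let $\pi_x$ be the distribution on types induced by $\pi$ at $(\ell,x)$. Call $x$ *balanced* if $\pi_x(U)\le(1+\alpha)/(2g)$ for every test set $U$.

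*A context is balanced with probability at least $1/2$.* Suppose not. Let the maximizer follow $\pi$. Let the minimizer steer to room $\ell$, play a violated test at unbalanced contexts, and wait at the others. This policy is safe by Lemma 2(a). In every model it has $w\ge1/(8g)\ge1/(8H)$ and $l\ge(1+\alpha)w$. By (3), its value is at most $1/2-\alpha/528<1/2-\epsilon$, contradicting Lemma 2.

*A balanced context has nearly uniform $\pi_x$.* Let $p_i$ be the mass of block $i$, and put $\delta_i=(1+\alpha)/g-p_i$. Then $\delta_i\ge0$ and $\sum_i\delta_i=\alpha$. Applying balance to the two tests associated with $u\ne0$ gives

$$\Big|\sum_y(-1)^{\langle u,y\rangle}\pi_x(i,y)\Big|\le\delta_i.$$

Parseval and Cauchy–Schwarz then give $\sum_y|\pi_x(i,y)-p_i/n|\le\sqrt n\,\delta_i$. Also $\sum_i|p_i-1/g|\le2\alpha$. Thus

$$\|\pi_x-\mathrm{Unif}\|_1\le(\sqrt n+2)\alpha\le1/4.$$

*Some certified model lowers many exposed entries.* Let $E_x\subseteq\mathcal Y$ consist of the pairs whose type has an exposed row in that column at $(\ell,x)$. For balanced $x$, Lemma 2(b) gives $|E_x|\ge(\frac13-\frac18)Y\ge Y/5$. Hence $\mathbb E|E_x|\ge Y/10$.

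Put $u_m=\Pr(x_m\in E_x)$. For each $z$, the frequency $|\mathcal L|^{-1}\sum_{m\in\mathcal L}\mathbf 1\{x_m=z\}$ has mean absolute deviation at most $\sqrt{p/|\mathcal L|}$ from $p$. Therefore

$$\frac1{|\mathcal L|}\sum_{m\in\mathcal L}u_m\ \ge\ \frac{pY}{10}-Y\sqrt{\frac p{|\mathcal L|}}\ \ge\ \frac1{20H}.$$

Choose $m\in\mathcal L$ with $u_m\ge1/(20H)$. Steer to room $\ell$. When $x_m\in E_x$, play the mixture from Lemma 2(b) for the entry $x_m$. At other contexts wait, and at all other states let the maximizer follow $\pi$.

This policy is safe, and each of its stops gives $\xi_m$ a mean of at most $-1/3$. Under $P_{\ell,m}$ it thus has $w+l=u_m$ and $l-w\ge2\alpha u_m/3$. By (3), its value is at most $1/2-\alpha/1512<1/2-\epsilon$. This contradicts Lemma 2. $\square$

## 4 Learn, Sparsify, and Enclose

The lower-bound construction forces the maximizer to spread over about $\min\{A,H/\epsilon^2\}$ rows. Our learner uses the converse fact that, up to logarithms, no game forces more.

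### 4.1 Fitting a model on a restricted set of policies

For a joint policy $\lambda$ and $W\ge1$, call two kernels $(\lambda,W,\eta)$-*close* if their roll-in laws are within total variation $\eta$ for every policy satisfying $\kappa\le W\lambda$ pointwise.

**Proposition 4** (Self-consistent fit)**.** *Let $Q\mapsto\lambda[Q]$ assign a joint policy to each kernel, and let $\eta,\delta\in(0,1)$. There is a procedure that uses $\widetilde O(dH^2WL/\eta^2)$ transitions and, with probability at least $1-\delta$, returns a kernel $\widehat P$ that is $(\lambda[\widehat P],W,\eta)$-close to $P^\star$.*

Appendix A gives the procedure and its proof. Closeness also controls policies outside the restricted set.

**Lemma 5** (Excess-mass bonus)**.** *Suppose $\widehat P$ and $P^\star$ are $(\lambda,W,\eta)$-close. For any $\kappa$, put $\beta^\kappa(s)=\sum_z(\kappa(z\mid s)-W\lambda(z\mid s))_+$. Then*

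$$|v^\kappa_{P^\star,r}-v^\kappa_{\widehat P,r}|\le v^\kappa_{\widehat P,\beta^\kappa}+\eta.$$

*Proof.* Let $\kappa^\circ=\min\{\kappa,W\lambda\}$, and choose a policy $\kappa'$ with $\kappa^\circ\le\kappa'\le W\lambda$. Let $\mathsf R^\circ_P\le\mathsf R^\kappa_P$ be the subprobability roll-in law with action weights $\kappa^\circ$. Its density relative to $\mathsf R^{\kappa'}_P$ lies in $[0,1]$ and does not depend on $P$. By a union bound, its missing mass is at most $\mathbb E\sum_{t\le T}\beta^\kappa(s_t)=v^\kappa_{P,\beta^\kappa}$. For any path function $0\le X\le1$,

$$\mathsf R^\kappa_{P^\star}X\ \ge\ \mathsf R^\circ_{P^\star}X\ \ge\ \mathsf R^\circ_{\widehat P}X-\eta\ \ge\ \mathsf R^\kappa_{\widehat P}X-v^\kappa_{\widehat P,\beta^\kappa}-\eta.$$

Apply this to $X=Hr(s_T,z_T)$ and to $1-X$. $\square$

### 4.2 Sparsifying a stationary policy

Sampling $k$ actions gives a one-step error of order $k^{-1/2}$. Adding these errors over the horizon would require $k$ of order $H^2/\epsilon^2$. A convex potential saves a factor $H$, and low rank avoids a union bound over states.

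**Lemma 6** (Sparse policies)**.** *Let $\eta,\delta\in(0,1)$, $\iota=\log\frac{2H(d+1)(A+B)}{\eta\delta}$, and $k\ge6H\iota/\eta^2$. Fix $\pi$. At each state, let $\widetilde\pi(\cdot\mid s)$ be the empirical law of $k$ independent draws from $\pi(\cdot\mid s)$. With probability at least $1-\delta$,*

$$\min_\nu v^{\widetilde\pi,\nu}_{P^\star,r}\ge\min_\nu v^{\pi,\nu}_{P^\star,r}-3\eta.$$

*The symmetric statement holds for the minimizer.*

*Proof.* Let $V$ be the true value function of $\pi$ against a best response, and let $Q=r+\gamma P^\star V\in[0,1]$. Set $\Psi(u)=u+\eta u^2$. Fix $s,j$, and let $\sigma^2$ be the variance of $Q(s,a,j)$ for $a\sim\pi(\cdot\mid s)$. Its mean is at least $V(s)$, so

$$\mathbb E_\pi\Psi(Q)\ge\Psi(V(s))+\eta\sigma^2.$$

On $[0,1]$, the function $\Psi$ is 3-Lipschitz and takes values in $[0,2]$. Bernstein's inequality gives, except with probability $e^{-\iota}$,

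$$\mathbb E_{\widetilde\pi}\Psi(Q)\ge\Psi(V(s))+\eta\sigma^2-\sqrt{\frac{18\sigma^2\iota}k}-\frac{4\iota}{3k}\ge\Psi(V(s))-\frac{6\iota}{\eta k}.$$

Call $s$ *bad* if this fails for some $j$. Convexity gives $\Psi(Q)\le r+\eta/H+\gamma P^\star\Psi(V)$. Thus, for all $s,j$,

$$\Psi(V(s))\le\mathbb E_{\widetilde\pi}[r+\gamma P^\star\Psi(V)]+2\eta/H+2\cdot\mathbf 1\{s\text{ is bad}\}.$$

Iterating against any $\nu$ yields

$$\mathbb E_{d_0}V\le v^{\widetilde\pi,\nu}_{P^\star,r}+2\eta+2H\sup_\kappa d^\kappa_{P^\star}(\mathrm{bad}).$$

The state occupancies form a compact set in the span of $d_0$ and the $d$ coordinates of $\mu^\star$. Choose among them a basis of their span with maximal volume. By Cramer's rule, every occupancy has coefficients in $[-1,1]$ in this basis (a barycentric spanner; Awerbuch & Kleinberg, 2008). The basis does not depend on the draws, so the supremum has expectation at most $(d+1)Be^{-\iota}$. Markov's inequality completes the proof. $\square$

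The support size is tight up to logarithms. The first two steps in the proof of Proposition 3 apply to any $\epsilon$-optimal $\pi$, and show that it uses $\Omega(\min\{A,H/\epsilon^2\})$ rows at some state.

**Algorithm 1** (with $\eta=\epsilon/12$)

1. **Learn.** For each kernel $Q$, fix an equilibrium $(\pi_Q,\nu_Q)$ of $(Q,r)$. Run Proposition 4 with $W=A+B$ and
$$\lambda[Q](a,j\mid s)=\frac{\pi_Q(a\mid s)+\nu_Q(j\mid s)}{A+B}.$$
Let $(\pi,\nu)$ be the equilibrium of the returned kernel $\widehat P_1$.
2. **Sparsify.** Draw $\widetilde\pi,\widetilde\nu$ as in Lemma 6, with $k=\lceil6H\iota/\eta^2\rceil$. Let $Z(s)$ contain the joint actions whose row or column was drawn at $s$.
3. **Enclose.** Run Proposition 4 with $W=\min\{AB,k(A+B)\}$ and the fixed policy $\lambda(\cdot\mid s)=\mathrm{Unif}(Z(s))$, obtaining $\widehat P_2$.
4. **Return** $\widetilde P=\widehat P_2$, $b(s,z)=\mathbf 1\{z\notin Z(s)\}$, and $\zeta=\eta$.

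## 5 Statistical Guarantees: Matching Bounds

**Theorem 7** (Upper bound)**.** *For every class in Section 2 and all $\epsilon,\delta\in(0,1)$, Algorithm 1 uses $\widetilde O(dH^2W_\epsilon L/\epsilon^2)$ transitions and certifies $P^\star$ with probability at least $1-\delta$.*

*Proof.* Assign failure probability $\delta/4$ to each fit and each sparsification. Every unilateral deviation from $(\pi,\nu)$ is dominated by $(A+B)\lambda[\widehat P_1]$. Hence $\mathrm{Gap}_{P^\star}(\pi,\nu)\le2\eta$, and Lemma 6 gives $\mathrm{Gap}_{P^\star}(\widetilde\pi,\widetilde\nu)\le8\eta$.

In Step 3, $W\lambda$ is at least one on $Z(s)$ and zero elsewhere. So $\beta^\kappa(s)=\sum_z\kappa(z\mid s)b(s,z)$, and Lemma 5 proves validity.

Unilateral deviations from $(\widetilde\pi,\widetilde\nu)$ stay in $Z(s)$ and receive no bonus. Therefore

$$\mathrm{val}(\widetilde P,r+b)\le\max_{\pi'}v^{\pi',\widetilde\nu}_{P^\star,r}+\eta,\qquad\mathrm{val}(\widetilde P,r-b)\ge\min_{\nu'}v^{\widetilde\pi,\nu'}_{P^\star,r}-\eta.$$

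The width is at most $12\eta=\epsilon$. Both fits use $W=\widetilde O(W_\epsilon)$. $\square$

**Theorem 8** (Lower bound with a known equilibrium)**.** *There are universal constants $c,C>0$ with the following property. Suppose $A,B,d\ge8$, $H\ge\log_2d$, $\epsilon\le c$, and $L\ge C\log(dABH/\epsilon)$. Then there is a class as in Section 2, with $\log|\mathcal M|\le L$, such that:*

*(a) one policy pair is an exact equilibrium of every member;*

*(b) any learner that certifies the true kernel with probability at least $1/2$ under every member needs a budget of at least $c\,dH^2W_\epsilon L/\epsilon^2$ transitions.*

By Proposition 3, such a learner places the true model on a short list. Appendix B shows that producing this list requires the stated budget.

Now allow the payoff at $s$ to include a bonus $\beta(s,\kappa(\cdot\mid s))$ that depends on the mixed action. Definition 1 is the case in which $\beta$ is linear in its second argument.

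**Theorem 9** (A convex bonus removes the extra factor)**.** *Run only Step 1, with $\eta=\epsilon/2$, at a cost of $\widetilde O(dH^2(A+B)L/\epsilon^2)$ transitions. With probability at least $1-\delta$, the kernel $\widehat P_1$, the residual $\eta$, and the bonus*

$$\beta(s,\kappa)=\sum_{a,j}\big(\kappa(a,j)-\pi(a\mid s)-\nu(j\mid s)\big)_+$$

*satisfy (1) for every joint policy. Their deviation certificate is*

$$\max_{\pi'}v^{\pi',\nu}_{\widehat P_1,r+\beta}-\min_{\nu'}v^{\pi,\nu'}_{\widehat P_1,r-\beta}+2\eta=\epsilon.$$

*Proof.* Validity is Lemma 5. The bonus vanishes on unilateral deviations, and $(\pi,\nu)$ is an equilibrium of $\widehat P_1$. $\square$

In the range of Theorem 8, requiring a linear bonus thus multiplies the worst-case cost by at least $\min\{A,B,H/\epsilon^2\}$, up to logarithms.

## 6 Scope and Extensions

Our guarantees count interactions. The fitting procedure enumerates $\mathcal M$ and searches over policies, whereas Anonymous (2027) needs only likelihood and planning oracles. We do not know whether those oracles suffice for the optimal rate. The hard family has a very large state space, and Theorem 8 does not cover small classes. Its proof uses validity only for randomized product policies, so dropping correlated policies from (1) would not help.

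The upper bound extends to the general-sum certificate of Anonymous (2027, Appendix G), for which that work's bound is quadratic in $\prod_iA_i$. Here player $i$ has $A_i$ actions and reward $r_i\in[0,1/H]$.

**Corollary 10** (Coarse correlated equilibria)**.** *With $\widetilde O(dH^3L\sum_iA_i/\epsilon^4)$ transitions, a learner can find, with probability at least $1-\delta$, a joint policy $\widetilde\sigma$ and an envelope valid for every $r_i$ such that*

$$\max_i\Big[\max_{\pi_i}v^{\pi_i\times\widetilde\sigma_{-i}}_{\widetilde P,r_i+b}-v^{\widetilde\sigma}_{\widetilde P,r_i-b}\Big]+2\zeta\le\epsilon.$$

*Proof.* In Step 1, use a stationary equilibrium $\sigma$ of $Q$ (Fink, 1964), with $W=\sum_iA_i$ and $W\lambda(z\mid s)=\sum_i\sigma_{-i}(z_{-i}\mid s)$. In Step 2, draw $k$ joint actions per state.

For each $i$, apply Lemma 6 twice. First, let the other players jointly maximize $1/H-r_i$ against player $i$. Second, let all players jointly maximize $r_i$ against a one-action opponent. After a union bound, every deviation from $\widetilde\sigma$ gains at most $8\eta$.

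Let $Z(s)$ contain the at most $k\sum_iA_i$ profiles that differ from a drawn profile in at most one coordinate. Run Step 3 with $W=k\sum_iA_i$ and conclude as in Theorem 7. $\square$

## 7 Conclusion

The minimax cost of an additive value envelope is $\widetilde\Theta(dH^2W_\epsilon L/\epsilon^2)$, and knowing an equilibrium in advance does not reduce it. A linear bonus must vouch for individual entries under a mixed strategy. Sparsification limits the number of these entries, and a convex bonus removes the obligation.

## A Proof of the Fitting Guarantee

The procedure follows the estimation-to-decisions scheme of Foster et al. (2021; 2023), with tempered exponential weights as in Chen et al. (2022). We merge the weighted models into one Markov kernel by a metric median (cf. Hsu & Sabato, 2016), then test that kernel with $\widetilde O(d)$ probes.

Write $h^2(p,q)=1-\sum\sqrt{pq}$. Then $h$ is a metric and $\mathrm{TV}\le\sqrt2h$. Let $h_{P,Q}(s,z)$ be the distance between the two next-state laws at $(s,z)$.

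A *probe* $e=(\kappa,\lambda)$ rolls in with $\kappa$ until $s_T$, draws $z_T\sim\lambda(\cdot\mid s_T)$, and observes $s_{T+1}$. It records the whole path. Let $D_e(P,Q)$ be the squared Hellinger distance between its laws under $P$ and $Q$.

### A.1 Path distances and the median kernel

The next comparison is a discrete-time Hellinger-process inequality (cf. Jacod & Shiryaev, 2003). We include a proof.

**Lemma 11.** *For a probe or a roll-in, let $D$ be the squared Hellinger distance between its laws under $P$ and $Q$. Let $G$ be the sum of $h^2_{P,Q}(s,z)$ over its observed transitions. Then*

$$\tfrac1{10}\,\mathbb E_P\min\{1,G\}\le D\le22\,\mathbb E_P\min\{1,G\}.$$

*Proof.* All three quantities average over $T$, so fix the number $n$ of transitions. Let $S_t$ be the square root of the likelihood ratio of $Q$ to $P$ after $t$ transitions. Let $g_t\le1$ be the $t$-th term of $G$. Given the past and the $t$-th action, $S_t$ has mean $S_{t-1}(1-g_t)$ under $P$. Also, $S_t^2$ is a supermartingale. For every stopping time $\sigma\le n$, it follows that

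$$D_\sigma:=1-\mathbb ES_\sigma=\mathbb E\sum_{t\le\sigma}S_{t-1}g_t\le D,\qquad\mathbb E(S_\sigma-1)^2\le2D_\sigma.$$

Stopping when $S_t<1/2$ shows that this event has probability at most $8D$. Outside it, $G\le2\sum_tS_{t-1}g_t$. This proves the lower bound.

For the upper bound, stop when $S_t>2$ or $g_1+\dots+g_t\ge1$, and otherwise at $n$. Then $D_\sigma\le4\mathbb E\min\{1,G\}$. Since $y\le2(y-1)^2$ for $y\ge2$,

$$D-D_\sigma\le\mathbb E[S_\sigma;\sigma<n]\le4D_\sigma+2\Pr(G\ge1).$$

Combining these bounds gives the constant 22. $\square$

For a distribution $w$ on $\mathcal M$, define the *median kernel* $\widehat P_w$ as follows. At each $(s,z)$, take the center of a smallest closed Hellinger ball containing more than half of the $w$-mass of the laws $P(\cdot\mid s,z)$.

**Lemma 12.** *For every probe $e$, $D_e(P^\star,\widehat P_w)\le1760\,\mathbb E_{P\sim w}D_e(P^\star,P)$.*

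*Proof.* Let $\varrho(s,z)$ be the smallest radius of a closed ball around $P^\star(\cdot\mid s,z)$ with mass above $1/2$. This ball meets the median ball and is at least as large, so $h_{P^\star,\widehat P_w}\le2\varrho$. By minimality, $w\{P:h_{P^\star,P}(s,z)\ge\varrho(s,z)\}\ge1/2$.

Fix a path, and let $G_P$ be the sum in Lemma 11 for the pair $(P^\star,P)$. Write $\varrho_t=\varrho(s_t,z_t)$, and choose $0\le c_t\le\varrho_t^2$ with $\sum_tc_t=\min\{1,\sum_t\varrho_t^2\}$. Then

$$\mathbb E_w\min\{1,G_P\}\ge\mathbb E_w\sum_tc_t\mathbf 1\{h_{P^\star,P}(s_t,z_t)\ge\varrho_t\}\ge\tfrac12\sum_tc_t\ge\tfrac18\min\{1,G_{\widehat P_w}\}.$$

Average over paths under $P^\star$ and apply both sides of Lemma 11. $\square$

### A.2 A small set of probes tests any kernel

The median kernel need not have low rank. The next argument, a form of the $\ell_1$ eluder bound of Liu et al. (2022), uses only the rank of a member of $\mathcal M$.

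**Lemma 13.** *Let $\tau=\eta^2/(15000HW)$. There is $K=O(d\log(2dHW/\eta))$ such that every kernel $\widehat P$ and policy $\lambda$ admit probes $e_1,\dots,e_K$ with the following property. Every $P\in\mathcal M$ with $\sum_iD_{e_i}(P,\widehat P)\le\tau$ is $(\lambda,W,\eta)$-close to $\widehat P$.*

*Proof.* At step $j$, look for $P_j\in\mathcal M$ and $\kappa_j\le W\lambda$ with

$$\sum_{i<j}D_{e_i}(P_j,\widehat P)\le\tau,\qquad\mathrm{TV}(\mathsf R^{\kappa_j}_{P_j},\mathsf R^{\kappa_j}_{\widehat P})>\eta,$$

and set $e_j=(\kappa_j,\lambda)$. If the search fails by step $K+1$, pad the list to length $K$ and stop.

Otherwise put $Q=P_{K+1}$. For $i,j\le K$, define

$$F_{ij}=\mathbb E_{s\sim d^{\kappa_i}_Q,\ z\sim\lambda(\cdot\mid s)}\,h^2_{Q,P_j}(s,z)\in[0,1].$$

This matrix has rank at most $d+1$. The final transition of a probe contributes one term to $G$, so Lemma 11 gives $F_{ij}\le10D_{e_i}(Q,P_j)$. The triangle inequality through $\widehat P$ then yields

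$$\sum_{i<j}F_{ij}\le\theta:=40\tau.$$

A roll-in can be simulated from a probe by discarding the last transition and redrawing the last action. Hence $\mathrm{TV}(\mathsf R^{\kappa_j}_Q,\mathsf R^{\kappa_j}_{\widehat P})\le\sqrt{2\tau}\le\eta/2$. Lemma 11 and $\kappa_j\le W\lambda$ now give

$$\eta^2/4\le\mathrm{TV}(\mathsf R^{\kappa_j}_Q,\mathsf R^{\kappa_j}_{P_j})^2\le44HWF_{jj},$$

so $F_{jj}\ge2\theta$.

A maximal-volume basis among the rows of $F$ gives $F_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in[-1,1]^{d+1}$. Let $\Sigma_j=\frac{\theta^2}{d+1}I+\sum_{i<j}x_ix_i^\top$. Then $y_j^\top\Sigma_jy_j\le2\theta^2$, and Cauchy–Schwarz forces $x_j^\top\Sigma_j^{-1}x_j\ge2$. Each step at least triples the determinant. Bounding the final determinant by its trace gives

$$3^K\le\big(1+K(d+1)/\theta^2\big)^{d+1}.$$

This fails for a suitable $K$ of the stated order. $\square$

### A.3 Proof of Proposition 4

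Set $\tau'=\tau/(9K)$, $J_0=\lceil\log_2(3/\delta)\rceil$, and $n=\lceil3520\log(3J_0|\mathcal M|/\delta)/\tau'\rceil$.

**Producing a candidate.** Start with uniform weights $w_1$. In round $t\le n$, form $\widehat P_t=\widehat P_{w_t}$, and take the probes of Lemma 13 for $\widehat P_t$ and $\lambda[\widehat P_t]$. Run one of them uniformly at random. Multiply each model's weight by the square root of its likelihood for the observation, and normalize.

Let $\overline D_t$ be the average of $D_e$ over these $K$ probes. Let $\Xi_t$ be the average over $P\in\mathcal M$ of the square root of the cumulative likelihood ratio of $P$ to $P^\star$. Then $\Xi_0=1$ and $\Xi_t\ge1/|\mathcal M|$. Since $\log x\le x-1$,

$$\mathbb E[\log(\Xi_t/\Xi_{t-1})\mid\text{past}]\le-\mathbb E_{P\sim w_t}\overline D_t(P^\star,P).$$

Summing and applying Lemma 12 gives $\sum_t\mathbb E\,\overline D_t(P^\star,\widehat P_t)\le1760L$. A uniformly chosen round therefore has $\overline D_t(P^\star,\widehat P_t)\le\tau'$ with probability at least $1/2$. Repeat independently $J_0$ times. Except with probability $\delta/3$, at least one candidate satisfies this bound.

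**Validating a candidate.** For each candidate $\widehat P$, run $n$ fresh probes drawn uniformly from its list. Let $\check P\in\mathcal M$ maximize their likelihood. By Markov's inequality for the square-root likelihood ratio, a fixed $P$ matches or exceeds the likelihood of $P^\star$ with probability at most $e^{-n\overline D(P^\star,P)}$. Hence, except with probability $\delta/3$, every candidate has $\overline D(P^\star,\check P)\le\tau'$.

Return any candidate with $\overline D(\check P,\widehat P)\le4\tau'$. Since $\overline D^{1/2}$ obeys the triangle inequality, such a candidate exists, and it satisfies $\overline D(P^\star,\widehat P)\le9\tau'=\tau/K$. Lemma 13 gives the required closeness.

**Counting transitions.** There are $n'=2J_0n$ probes, with independent geometric lengths of mean $H$. By a binomial Chernoff bound, their total length exceeds $\lceil2Hn'\rceil$ with probability at most $e^{-n'/4}\le\delta/3$. Stop at that budget, which is $\widetilde O(dH^2WL/\eta^2)$. $\square$

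## B Proof of the Lower Bound

Exchanging the players and replacing $r$ by $1/H-r$ preserves validity and width, so assume $A\le B$. Use the family of Section 3.2 with $M=\lfloor(e^L-1)/d'\rfloor$. Part (a) of Theorem 8 was verified there. Put

$$N_1=d'H^2Y\log M/\alpha^2.$$

For $C$ large enough, $\log M\ge L/2$ and $M\ge N_1^6$. By (2), $N_1$ is at least a universal constant times $dH^2W_\epsilon L/\epsilon^2$. It suffices to show that a learner making exactly $N\le N_1/100$ transitions succeeds with probability below $1/2$ under some model.

**A rarely sampled room.** Each stop uses a separate exit from the initial state. Each transition is such an exit with conditional probability at most $1/H$. Hence some room $\ell$ receives at most $N/(Hd')$ stops in expectation under $P_0$. Fix that room.

Draw independent contexts $X_1,X_2,\dots$, and use $X_t$ if transition $t$ enters a room. Let $I_t$ indicate that transition $t$ is a stop in room $\ell$. In that case, let $z_t\in\mathcal Y$ be the entry played, and let $\sigma_t=1$ for a win and $-1$ for a loss. If $I_t=1$, then the current context is $X_{t-1}$ and $I_{t-1}=0$. Call transition $t$ a *hit* on $m$ if $I_t=1$ and $\xi_m(X_{t-1},z_t)\ne0$.

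**Truncated likelihood ratios.** Let $R=\lceil\log M/(8\alpha^2)\rceil$. Let $\mathbb Q_m$ be the law of the interaction with an environment that follows $P_{\ell,m}$ through the $R$-th hit on $m$, and follows $P_0$ afterwards. Its likelihood ratio to the null law starts at one and satisfies

$$\Lambda_{m,t}=\Lambda_{m,t-1}+2\alpha\,c_{m,t-1}I_t\,\xi_m(X_{t-1},z_t)\,\sigma_t,$$

where $c_{m,t}=\Lambda_{m,t}\mathbf 1\{\text{fewer than }R\text{ hits on }m\text{ by time }t\}$.

Divide $\Lambda_{m,t}^2$ by $1+4\alpha^2$ for each of the first $R$ hits that has occurred. The result is a martingale under the null law. Thus

$$\mathbb E_0\Lambda_{m,t}^2\le(1+4\alpha^2)^R\le2\sqrt M. \tag{4}$$

**The learner cannot aim at the true index.** Let $\psi_m$ be either $\xi_m$ or $\xi_m^2-2p$. For fixed $z$, the variables $\psi_m(X_{t-1},z)$ are centered, independent across $m$, and have variance at most $2p$. They are also independent of the weights $c_{m,t-2}$, which equal $c_{m,t-1}$ when $I_t=1$. Bounding the selected entry by the sum over all entries gives

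$$\mathbb E_0\Big[I_t\Big(\frac1M\sum_mc_{m,t-1}\psi_m(X_{t-1},z_t)\Big)^2\Big]\le Y\cdot2p\cdot\frac{2\sqrt M}M\le\frac2{\sqrt M}. \tag{5}$$

Let $\overline\Lambda_t=M^{-1}\sum_m\Lambda_{m,t}$. Apply (5) with $\psi_m=\xi_m$ to its orthogonal martingale increments. This gives $\mathbb E_0(\overline\Lambda_t-1)^2\le N/\sqrt M$.

Let $n_m$ be the final number of hits on $m$. Applying (5) with $\psi_m=\xi_m^2-2p$ gives

$$\begin{aligned}\frac1M\sum_m\mathbb E_{\mathbb Q_m}\min\{n_m,R\}&=\sum_{t\le N}\mathbb E_0\Big[\frac{I_t}M\sum_mc_{m,t-1}\xi_m(X_{t-1},z_t)^2\Big]\\&\le\sum_{t\le N}\Big(2p\,\mathbb E_0[I_t\overline\Lambda_{t-1}]+\sqrt2M^{-1/4}\Big)\\&\le\frac{2pN}{Hd'}+3N^{3/2}M^{-1/4}\ \le\ 0.16R+0.003.\end{aligned}$$

Consequently $M^{-1}\sum_m\mathbb Q_m(n_m\ge R)\le0.17$.

**The list misses the truth.** Let $\mathcal L$ be the set of indices $m$ for which the output certifies $P_{\ell,m}$. Proposition 3 gives $|\mathcal L|<400HY$ on every history. The interaction law under $P_{\ell,m}$ agrees with $\mathbb Q_m$ on the event $\{n_m<R\}$. By Cauchy–Schwarz and (4),

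$$\frac1M\sum_m\Pr_{P_{\ell,m}}(m\in\mathcal L)\le0.17+\frac1M\sum_m\mathbb E_0[\Lambda_{m,N}\mathbf 1\{m\in\mathcal L\}]\le0.17+\Big(\frac{800HY}{\sqrt M}\Big)^{1/2}<\frac15.$$

The last step uses $\sqrt M\ge N_1^3$ and $N_1\ge256HY$. Under some member of the class, the learner therefore certifies the truth with probability below $1/5$. $\square$
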